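# Memoryless First-Order Saddle Point Seeking with Lagrangian Measurements: a Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which extremum seeking laws solve convex programs when only the value of the Lagrangian is measured. We consider memoryless periodic laws with the usual square-root frequency scaling, and represent the multipliers as squares of controller states. For problems with at least two variables and two constraints, we find all such laws that semi-globally practically stabilize the saddle points of every smooth, solvable, strictly convex program satisfying the Slater condition. The averaged gain must be block diagonal, symmetric for the agents and diagonal for the multipliers. Each block may depend on the measurement only through a scalar factor, and the ratio of the two factors must be nondecreasing. Every such law loses this guarantee under any local distortion of one agent's sensor, however small. For the standard sinusoidal law, mismatched increasing sensors can trap an open set of trajectories away from the saddle points. For unicycles with sinusoidal speed commands and turning rates proportional to the dither frequency, a constant dither amplitude is necessary.

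*Keywords:* multi-agent systems, convex optimization, extremum seeking, Lie bracket approximation, saddle points, necessary conditions.

## 1. INTRODUCTION

Consider a group of agents whose joint position $x\in\mathbb R^n$ has to solve the problem

$$\inf_x F(x)\quad\text{s.t. } g_j(x)\le 0,\ j=\overline{1,m},\tag{1}$$

with convex functions $F,g_j\in C^2$. Grushkovskaya and Ebenbauer (2016) showed that one broadcast signal is enough for this task, namely the value of the Lagrangian

$$L(x,\lambda)=F(x)+\sum_{j=1}^m\lambda_jg_j(x),\qquad \lambda\in\mathbb R^m_+.\tag{2}$$

In their scheme, every agent and every multiplier runs an extremum seeking loop driven by $L$, and the closed loop approximates a saddle point flow.

This paper studies the converse question: *which loops can be used?* In unconstrained minimization there is much freedom. The averaged system has the form $\dot x=M(F)\nabla F$, and $F$ decreases whenever the symmetric part of $M$ is negative definite. In particular, each agent may read the cost through its own increasing sensor characteristic. The same freedom would be valuable in a broadcast network, whose receivers are never identical.

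We show that most of this freedom is lost. For $n,m\ge2$, Theorem 3 characterizes the laws of the form (3) below that work for all solvable strictly convex programs satisfying the Slater condition. For sinusoidal loops, the condition reads as follows. Up to affine calibration, all agents must have the same sensor, and so must all multiplier loops. Moreover, the agents' reading must be a convex function of the multipliers' reading. If sensors with positive slopes violate this condition, then an open set of trajectories oscillates forever away from the saddle points of some strongly convex program, at all sufficiently high frequencies (Theorem 4).

Our analysis relies on the Lie bracket approximation of Dürr et al. (2013a). Saddle point seeking with measured constraints was studied in Dürr et al. (2013b). A large class of laws generating gradient-like flows for minimization was described in Grushkovskaya et al. (2018). Convergence conditions for saddle point flows go back to Arrow et al. (1958); see also Cherukuri et al. (2017) and You and Mallada (2020). In the latter works, the gains do not depend on the value of $L$.

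The idea that value-dependent gains can damp oscillations is known in game dynamics. It appears in the "win or learn fast" rule for two-action games (Bowling and Veloso (2002)), in Maynard Smith's version of the replicator equation (see Hofbauer and Sigmund (1998)), and in a two-variable example of Mescheder et al. (2018). Our sufficiency proof combines this idea with the Lyapunov approach of Dürr and Ebenbauer (2011). The main contribution is the necessity part, for which we know of no earlier counterpart.

Section 2 introduces the class of laws and collects known facts. Section 3 contains the main results and their consequences for uncalibrated sensors. Unicycles are treated in Section 4. The stability notions are given in the Appendix.

## 2. PRELIMINARIES

### 2.1 Lie bracket approximation

To keep the multipliers non-negative, we put $\lambda_j=\zeta_j^2/2$. The state is $z=(x,\zeta)\in\mathbb R^{n+m}$, and the measured signal is

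$$\mathcal L(z)=F(x)+\frac12\sum_{j=1}^m\zeta_j^2g_j(x).$$

By a *law* we mean a system

$$\dot z=\sqrt\omega\,U(\omega t,\mathcal L(z)),\qquad U(\tau,\ell)=\sum_{s=1}^lU_s(\ell)\varphi_s(\tau),\tag{3}$$

where $U_s\in C^2(\mathbb R;\mathbb R^{n+m})$, and the scalar dithers $\varphi_s$ are bounded, measurable and $2\pi$-periodic with zero mean. Different loops may share frequencies.

The Lie bracket of the vector fields $U_r\circ\mathcal L$ and $U_s\circ\mathcal L$ equals $(U_s'U_r^T-U_r'U_s^T)\nabla\mathcal L$. Hence the Lie bracket system of (3) is

$$\dot z=M(\mathcal L(z))\nabla\mathcal L(z),\tag{4}$$

with the $C^1$ *gain matrix*

$$M(\ell)=\frac1{2\pi}\int_0^{2\pi}\frac{\partial U}{\partial\ell}(\theta,\ell)\Big(\int_0^\theta U(\tau,\ell)\,d\tau\Big)^Td\theta.\tag{5}$$

Every $C^1$ matrix function $M$ arises in this way. Indeed, with the unit vectors $e_k$, one can take

$$U(\tau,\ell)=\sum_{k=1}^{n+m}\sqrt{2k}\Big(e_k\cos k\tau+\sin k\tau\int_0^\ell M(s)e_k\,ds\Big).$$

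**Theorem 1** (Dürr et al. (2013a)).

(a) *Suppose that the solutions of (4) starting in a compact set exist on $[0,T]$. As $\omega\to\infty$, the solutions of (3) with the same initial values at time $t_0$ converge to their time shifts on $[t_0,t_0+T]$, uniformly in $t$, $t_0$ and the initial value.*

(b) *A compact set that is asymptotically stable for (4) has property (S1) of the Appendix for (3).*

Part (a) is stated in the cited paper for bounded solutions. The form above follows by multiplying the vector fields by a cut-off function.

### 2.2 Saddle points

We call problem (1) *admissible* if $F$ is strictly convex, a solution exists, and some point satisfies all constraints strictly. The following facts are standard (Rockafellar (1970)).

**Theorem 2.** *For an admissible problem, the set of saddle points of $L$ is non-empty and compact. It consists of the pairs $(x,\lambda)\in\mathbb R^n\times\mathbb R^m_+$ such that*

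$$\nabla_xL(x,\lambda)=0,\qquad g_j(x)\le0,\qquad\lambda_jg_j(x)=0,\quad j=\overline{1,m}.$$

*All saddle points have the same component $x^*$ and the same value $\ell^*=F(x^*)$.*

Let $S$ be the compact set of states $z$ that correspond to saddle points. Note that $\nabla\mathcal L=0$ on $S$. The set of states with positive multipliers is denoted by

$$D=\{z:\zeta_j\ne0,\ j=\overline{1,m}\}.$$

**Definition 1.** A law (3) is *saddle point seeking* if, for every admissible problem, $S$ is semi-globally practically uniformly asymptotically stable with respect to $D$, i.e. properties (S1) and (S2) of the Appendix hold.

The frequency thresholds in this definition may depend on the problem.

## 3. AGENTS WITH SINGLE-INTEGRATOR DYNAMICS

### 3.1 Main results

For single-integrator agents, the first $n$ components of the right-hand side of (3) are the controls.

**Theorem 3.** *Let $n,m\ge2$. A law (3) is saddle point seeking if and only if*

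$$M(\ell)=\begin{pmatrix}-\gamma(\ell)P_0&0\\0&\eta(\ell)Q_0\end{pmatrix},\qquad \frac\gamma\eta\ \text{ is nondecreasing},\tag{6}$$

*where $P_0$ is a constant symmetric positive definite matrix, $Q_0$ is a constant positive diagonal matrix, and $\gamma,\eta$ are positive scalar $C^1$ functions. Condition (6) is sufficient for all $n,m\ge1$.*

The next result shows what happens if the gain has the right structure at each level $\ell$, but depends on $\ell$ in the wrong way.

**Theorem 4.** *Let $n,m\ge2$, and suppose that, for all $\ell$,*

$$M(\ell)=\operatorname{diag}\big(-P(\ell),Q(\ell)\big),\quad P(\ell)=P(\ell)^T\succ0,\quad Q(\ell)=\operatorname{diag}(q_j(\ell))\succ0.\tag{7}$$

*Assume that (6) fails, and let $\varrho>0$. Then there is an admissible problem, with a strongly convex polynomial objective and affine constraints, for which the following holds. For some compact set $\mathcal K$ with non-empty interior and all sufficiently large $\omega$, every solution of (3) starting in $\mathcal K$ remains bounded and at distance at least $\varrho$ from $S$ for all future times.*

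Section 3.2 proves that (6) is sufficient, Section 3.3 proves that (7) is necessary, and Section 3.4 proves Theorem 4. Since $D$ is dense, it meets $\mathcal K$, so the conclusion of Theorem 4 contradicts (S2). These three parts therefore prove Theorem 3.

### 3.2 Sufficiency

Assume (6) and fix an admissible problem. By rescaling $P_0$ and $Q_0=\operatorname{diag}(q_j)$, we may assume that $\gamma(\ell^*)=\eta(\ell^*)=1$. System (4) gives

$$\dot x=-\gamma(L)P_0\nabla_xL,\qquad\dot\lambda_j=2\eta(L)q_j\lambda_jg_j(x).$$

For a saddle point $(x^*,\lambda^*)$, define

$$W=\frac12(x-x^*)^TP_0^{-1}(x-x^*)+\sum_{j=1}^m\frac1{2q_j}\Big(\lambda_j-\lambda_j^*-\lambda_j^*\ln\frac{\lambda_j}{\lambda_j^*}\Big),$$

omitting the logarithmic term when $\lambda_j^*=0$. As a function of $z$, $W$ is smooth and non-negative on the open set

$$D^*=\{z:\zeta_j\neq0\text{ whenever }\lambda_j^*>0\}\supseteq D.$$

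Its sublevel sets are compact, and its zeros are the states corresponding to $(x^*,\lambda^*)$. Write $L=L(x,\lambda)$, $\gamma=\gamma(L)$ and $\eta=\eta(L)$. Convexity in $x$ and affinity in $\lambda$ yield

$$\begin{aligned}\dot W&=-\gamma\,(x-x^*)^T\nabla_xL+\eta\,(\lambda-\lambda^*)^Tg(x)\\&\le-\gamma\big(L-L(x^*,\lambda)\big)+\eta\big(L-L(x,\lambda^*)\big)\\&=-(\gamma-\eta)(L-\ell^*)-\gamma\big(\ell^*-L(x^*,\lambda)\big)-\eta\big(L(x,\lambda^*)-\ell^*\big).\end{aligned}$$

The first term in the last line is non-positive because $\gamma/\eta$ is nondecreasing and equals $1$ at $\ell^*$. The other two are non-positive by the saddle point inequalities.

Suppose that $\dot W\equiv0$ along a solution. The third term and strict convexity give $x\equiv x^*$, and hence $\nabla_xL\equiv0$. The second term gives $\lambda^Tg(x^*)\equiv0$. By Theorem 2, the solution lies in $S$. LaSalle's principle now shows that all solutions starting in $D^*$ tend to $S$. The union of the sets $D^*$ over all saddle points is an open set containing $S\cup D$.

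Next, let $\varepsilon>0$. For each saddle point, choose $c>0$ such that $\{W<c\}$ lies in the $\varepsilon$-neighborhood of $S$. The union of these sets is an open, forward invariant neighborhood of the compact set $S$. Thus $S$ is asymptotically stable for (4), and it attracts compact subsets of $D$ uniformly.

Theorem 1(b) gives (S1). By Theorem 1(a), for large $\omega$ the solutions of (3) from a compact subset of $D$ reach the $\delta$-neighborhood in (S1) at a common finite time. This gives (S2). ∎

### 3.3 The gain at a fixed level

**Lemma 1.** *Let (3) be saddle point seeking. For every admissible problem:*

(a) *no solution of (4) starting in $D$ converges to a point outside $S$;*

(b) *if $z^*$ is an isolated point of $S$, then $M(\ell^*)\nabla^2\mathcal L(z^*)$ has no eigenvalue with positive real part.*

**Proof.** By Theorem 1(a), we can let $\omega\to\infty$ in (S1) and (S2) at each fixed time at which the solution of (4) exists. Then (S2) gives (a). From (S1), the set $S$ is Lyapunov stable for (4), and hence so is each of its isolated points. The matrix in (b) is the linearization of (4) at such a point. ∎

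**Lemma 2.** *If $n,m\ge2$ and (3) is saddle point seeking, then (7) holds.*

**Proof.** Fix $\ell_0\in\mathbb R$ and write

$$M=M(\ell_0)=\begin{pmatrix}-P&R\\ \tilde R&Q\end{pmatrix}.$$

Vectors are split accordingly, $p=(p^x,p^\zeta)$.

*Step 1: $M$ is invertible.* Suppose that $Mp=0$ with $p\ne0$. Let $z_0\in D$ be given by $x=0$ and $\zeta_j=1$ for all $j$. Take

$$g_j=p^\zeta_j+x_1,\qquad F=\tfrac12\|x\|^2+c^Tx+c_0,$$

where $c$ and $c_0$ are chosen so that $\mathcal L(z_0)=\ell_0$ and $\nabla\mathcal L(z_0)=p$. This problem is admissible, and $z_0\notin S$ is an equilibrium of (4). This contradicts Lemma 1(a).

*Step 2: a spectral test.* Let $A$ be an $m\times n$ matrix whose non-zero rows $a_j^T$, $j\in\mathcal A$, are linearly independent. For $H\succ0$ and $c>0$, take

$$F=\ell_0+\tfrac12x^THx-\tfrac12\sum_{j\in\mathcal A}a_j^Tx,\qquad g_j=\begin{cases}a_j^Tx,&j\in\mathcal A,\\-c,&j\notin\mathcal A.\end{cases}$$

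The problem is admissible and has a unique saddle point, so $S$ is finite. Apply Lemma 1(b) at the point of $S$ with $x=0$, $\zeta_j=1$ for $j\in\mathcal A$, and $\zeta_j=0$ otherwise. Letting $c\to0$ and using continuity of the spectrum, we obtain, for every $H\succeq0$,

$$\operatorname{spec}\left[M\begin{pmatrix}H&A^T\\A&0\end{pmatrix}\right]\subset\{s:\operatorname{Re}s\le0\}.\tag{8}$$

For $A=0$ and $H=aa^T$, taking the trace gives $a^TPa\ge0$ for all $a\in\mathbb R^n$. For $H=0$ and $A=e_ja^T$, the non-zero eigenvalues in (8) are those of

$$\begin{pmatrix}a^TRe_j&-a^TPa\\Q_{jj}&e_j^T\tilde Ra\end{pmatrix}.$$

The trace of this matrix is non-positive for both $a$ and $-a$, and its determinant is non-negative. Therefore

$$\tilde R=-R^T,\qquad Q_{jj}\,a^TPa\ge(a^TRe_j)^2.\tag{9}$$

*Step 3: $R=\tilde R^T=0$, and $Q$ is positive diagonal.* We claim that no vector $p$, with $y=-Mp$, has all of the following properties:

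(i) either $(y^x)^Tp^x>0$, or $y^x=p^x=0$;

(ii) all entries of $y^\zeta$ are non-zero;

(iii) $p_j^\zeta y_j^\zeta>0$ for some $j$.

Suppose that such a vector exists. By (i), there is $H\succ0$ with $Hy^x=p^x$. In the second case of (i) take $H=I$, and in the first take

$$H=\frac{p^x(p^x)^T}{(y^x)^Tp^x}+I-\frac{y^x(y^x)^T}{\|y^x\|^2}.$$

Consider the admissible problem

$$F=\ell_0+\tfrac12x^THx,\qquad g_k=p_k^\zeta/y_k^\zeta+x_1,\quad k=\overline{1,m}.$$

The point $z=0$ is an equilibrium of (4). It does not belong to $S$, because $g_j(0)>0$ by (iii). Since $\nabla^2\mathcal L(0)y=p$, the vector $y$ is an eigenvector of the linearization with eigenvalue $-1$.

By the stable manifold theorem (Hartman (1964), Ch. IX), there is a $C^1$ manifold of points whose solutions tend to $0$, tangent to the spectral subspace of the eigenvalues with negative real parts. Hyperbolicity is not required. This manifold contains a curve tangent to $y$, and by (ii) that curve meets $D$. This contradicts Lemma 1(a) and proves the claim.

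Now suppose that $a^TRe_j\ne0$ for some $a$ and $j$. Then $a^TPa>0$ by Step 2. For $p=(a,0)$, we have $(y^x)^Tp^x>0$ and, by (9), $y_j^\zeta=a^TRe_j\ne0$. Giving $p_j^\zeta$ a small value of the same sign secures (iii). Since $M$ is invertible, a further small perturbation secures (ii) and preserves (i) and (iii). This contradicts the claim. Hence $R=0$ and $\tilde R=0$, and both $P$ and $Q$ are invertible.

Finally, apply the claim with $p^x=0$. As (ii) holds for a dense set of vectors $p^\zeta$, we get $p_j^\zeta(Qp^\zeta)_j\ge0$ for all $p^\zeta$ and all $j$. Thus $Q$ is diagonal with non-negative entries, and these are positive by invertibility.

*Step 4: $P$ is symmetric.* Suppose not, and choose a plane on which the bilinear form of $P$ has a non-zero skew part. For a basis $c_1,c_2$ of this plane, put $G=(c_k^TPc_l)_{k,l=1,2}$.

By Step 2, the symmetric part of $G$ is positive semidefinite. We may therefore choose the basis so that this part equals $I$ or $\operatorname{diag}(s_0,0)$. In the latter case, replacing the basis by $(\kappa c_1,c_2/\kappa)$ with small $\kappa$ makes the symmetric part arbitrarily small and leaves the skew part unchanged. In both cases we obtain a matrix $G$ with non-real eigenvalues.

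Use (8) with $H=0$ and with two non-zero rows $a_k=c_k/\sqrt{Q_{kk}}$, $k=1,2$. The matrix in (8) becomes

$$\begin{pmatrix}0&-PA^T\\QA&0\end{pmatrix}.$$

Its spectrum is invariant under $s\mapsto-s$. Its square has the diagonal block $-QAPA^T$, whose non-zero part is similar to $-G$. Hence there are eigenvalues $\pm s$ with $s^2\notin\mathbb R$, and one of them has positive real part. This contradicts (8).

Thus $P$ is symmetric, positive semidefinite and invertible, and (7) follows. ∎

### 3.4 Proof of Theorem 4

The main case uses two agent–multiplier pairs tuned to resonance. On their circular motions the broadcast is almost constant, and the mismatch between the gains supplies more energy than the convexity removes.

*Step 1: choice of the level.* At a level $\ell_0$, let $\beta_1,\dots,\beta_n$ be the eigenvalues of $P^{-1}P'$, and let $\alpha_j=q_j'/q_j$. The matrix $P^{-1}P'$ is similar to a symmetric matrix.

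Suppose that, at every level, the differences $\beta_i-\alpha_j$ are all equal and non-negative. Then $P'=\beta P$ and $Q'=\alpha Q$ with continuous scalar functions $\beta\ge\alpha$, and integration gives (6). Since (6) fails, there is a level $\ell_0$ at which, after renumbering, one of two cases occurs:

(A) $\beta_1-\alpha_1<0$; here we put $d=1$.

(B) $\beta_1-\alpha_1>\beta_2-\alpha_2\ge0$; here we put $d=2$.

To obtain (B), pair the largest $\beta_i$ with the smallest $\alpha_j$, and conversely. Distinct indices can be used because $n,m\ge2$.

After a linear change of $x$, we may assume that $P(\ell_0)=I$ and $P'(\ell_0)=\operatorname{diag}(\beta_i)$. From now on, $q_k=q_k(\ell_0)$, and $\beta,\alpha$ denote the $d\times d$ diagonal matrices with entries $\beta_k,\alpha_k$. Put

$$B=\operatorname{diag}(b_k)=\tfrac18(\beta-\alpha).$$

*Step 2: the problem.* Write $x=(\xi,\hat x)$ with $\xi\in\mathbb R^d$. Put $\hat\zeta=(\zeta_j)_{j>d}$ and $\hat z=(\hat x,\hat\zeta)$.

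In Step 4 we choose a symmetric $d\times d$ matrix $\Delta$ and a strongly convex polynomial $f$ on $\mathbb R^d$ with minimum $f(0)=0$. For small $\mu>0$, let $A=I+\mu^2\Delta$ and

$$g_k=\frac{\mu^2}{\sqrt{q_k}}(A\xi)_k\ \ (k\le d),\qquad g_j=-1\ \ (j>d),$$

$$F=\ell_0+\mu^4f(\xi/\mu)+\frac12\|\hat x\|^2-\frac1{2\mu^4}\sum_{k\le d}g_k.$$

This problem is admissible, and $S$ consists of the points with $x=0$, $\hat\zeta=0$ and $\zeta_k=\pm\mu^{-2}$ for $k\le d$. Introduce $u,v\in\mathbb R^d$ by

$$\xi=\mu u,\qquad\zeta_k=\mu^{-2}+\mu\sqrt{q_k}\,v_k.$$

Then

$$\mathcal L=\ell_0+\mu^2v^TAu+\mu^4f(u)+\frac{\mu^5}2\sum_{k\le d}\sqrt{q_k}\,v_k^2(Au)_k+\frac12\|\hat x\|^2-\frac12\|\hat\zeta\|^2.$$

Consider the region

$$\|(u,v)\|\le3,\qquad\|\hat z\|\le\mu^3.\tag{10}$$

There $\mathcal L-\ell_0=\mu^2u^Tv+O(\mu^4)$. Expanding $P$ and $Q$ at $\ell_0$, we obtain from (4), uniformly in this region,

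$$\begin{aligned}\dot u&=-v-\mu^2\big[(u^Tv)\beta v+\Delta v+\nabla f(u)\big]+o(\mu^2),\\ \dot v&=u+\mu^2\big[(u^Tv)\alpha u+\Delta u\big]+o(\mu^2).\end{aligned}\tag{11}$$

The off-diagonal entries of $P(\mathcal L)$ are $o(\mu^2)$, and $\nabla_\xi\mathcal L=O(\mu)$. Hence $\dot{\hat x}=-\hat x+o(\mu^3)$. Also, $\dot\zeta_j=-q_j(\mathcal L)\zeta_j$ for $j>d$. For small $\mu$, it follows that in the region (10)

$$\frac d{dt}\|\hat z\|^2<0\quad\text{whenever }\|\hat z\|=\mu^3.\tag{12}$$

*Step 3: averaging.* Put $u+\mathrm iv=e^{\mathrm it}w$ with $w\in\mathbb C^d$, and let $\chi=\sum_kw_k^2$. System (11) becomes

$$\dot w=\mu^2\Big[e^{-\mathrm it}(u^Tv)(-\beta v+\mathrm i\alpha u)+\mathrm i\Delta w-e^{-\mathrm it}\nabla f(u)\Big]+o(\mu^2),$$

where

$$u^Tv=\frac{\chi e^{2\mathrm it}-\bar\chi e^{-2\mathrm it}}{4\mathrm i},\qquad e^{-\mathrm it}(-\beta v+\mathrm i\alpha u)=\frac{\mathrm i}2\big[(\alpha+\beta)w+(\alpha-\beta)\bar we^{-2\mathrm it}\big].$$

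In the slow time $s=\mu^2t$, the averaged system is therefore

$$\frac{dw}{ds}=-\chi B\bar w+\mathrm i\Delta w-\Phi(w),\qquad\Phi(w)=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm it}\nabla f\big(\operatorname{Re}(e^{\mathrm it}w)\big)\,dt.\tag{13}$$

*Step 4: a trapping set for (13).* We construct a compact set $K\subset\{0<\|w\|<3\}$ with non-empty interior, invariant under $w\mapsto e^{\mathrm it}w$, on whose boundary the field (13) points strictly inwards.

In case (A), take $\Delta=0$ and $f=|b_1|(u^2/2+u^6/6)$. Then $\Phi=|b_1|(\frac12+\frac5{16}|w|^4)w$, and $r=|w|^2$ satisfies

$$\frac{dr}{ds}=2|b_1|\,r\Big(r-\frac12-\frac5{16}r^2\Big).$$

The right-hand side is positive at $r=1$ and negative at $r=3$. We take $K=\{1\le r\le3\}$.

In case (B), let $\sigma=(b_1-b_2)/(b_1+b_2)>0$. For small $\delta>0$, take

$$\Delta=\delta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad f=\delta\sigma\Big(\frac12\|u\|^2+\frac14\|u\|^4\Big).$$

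Then $\Phi=\delta\sigma(\frac12w+\frac14\|w\|^2w+\frac18\chi\bar w)$. Define

$$r=\frac{b_2|w_1|^2+b_1|w_2|^2}{b_1+b_2},\qquad J=\operatorname{Im}(\bar w_1w_2),$$

$$K=\big\{w:\ J\ge0,\ \ |\chi|\le\delta^{2/3},\ \ \tfrac12\le r\le2\big\}.$$

The point $(1,\mathrm i)$ is interior to $K$. For every $w$,

$$\big||w_1|^2-|w_2|^2\big|\le|\chi|,\qquad\|w\|^4=|\chi|^2+4J^2.$$

Hence $|w_k|^2=r+O(|\chi|)$ and $J=r+O(|\chi|)$ on $K$. In particular, for small $\delta$ we have $J>0$ and $0<\|w\|<3$ on $K$. Differentiation along (13) gives, on $K$,

$$\frac{d|\chi|^2}{ds}=-4\big(b_1|w_1|^2+b_2|w_2|^2\big)|\chi|^2+O(\delta|\chi|),$$

$$\begin{aligned}\frac{dr}{ds}&=-\frac{2b_1b_2}{b_1+b_2}|\chi|^2+2\delta\sigma J-\delta\sigma\Big(1+\frac12\|w\|^2\Big)r+O(\delta|\chi|)\\&=\delta\sigma\,r(1-r)+O(\delta^{4/3}),\end{aligned}$$

with constants independent of $\delta$. For small $\delta$, the first derivative is negative at $|\chi|=\delta^{2/3}$. The second is positive at $r=\frac12$ and negative at $r=2$. We fix such a $\delta$.

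In both cases, $K$ is forward invariant, and the time-one map of (13) sends $K$ into its interior.

*Step 5: return to (4) and (3).* Put

$$\mathcal K=\{z:\ u+\mathrm iv\in K,\ \|\hat z\|\le\mu^3\},\qquad T=\mu^{-2},$$

and consider a solution of (4) starting in $\mathcal K$. As long as $t\le T$ and (10) holds, $w(t)$ differs from the corresponding solution of (13) by $o(1)$ as $\mu\to0$, uniformly in the initial value. This is the first-order periodic averaging theorem (Sanders et al. (2007), Ch. 2), with the remainder $o(\mu^2)$ absorbed by Gronwall's inequality.

For small $\mu$, this estimate and (12) prevent the solution from leaving the region (10) on $[0,T]$. They also show that $w(t)\ne0$ on $[0,T]$, that $w(T)$ is interior to $K$, and that $\|\hat z(T)\|<\mu^3$. Fix such a $\mu$. Since $K$ is invariant under rotations, the time-$T$ map of (4) sends $\mathcal K$ into its interior. The trajectory segments on $[0,T]$ form a compact set disjoint from $S$.

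Replacing $F(x)$ and $g_j(x)$ by $F(x/\kappa)$ and $\kappa^{-2}g_j(x/\kappa)$ replaces $\mathcal L(z)$ by $\mathcal L(z/\kappa)$. This dilates the phase portrait of (4) by the factor $\kappa$ and rescales time. We may therefore assume that the segments stay at distance at least $2\varrho$ from $S$.

By Theorem 1(a), for all large $\omega$ and all $t_0$, a solution of (3) with $z(t_0)\in\mathcal K$ satisfies $z(t_0+T)\in\mathcal K$ and stays within distance $\varrho$ of these segments in the meantime. Iteration completes the proof. ∎

### 3.5 Uncalibrated sensors

Let agent $i$ read $h_i(L)$ and multiplier loop $j$ read $k_j(L)$, where $h_i,k_j\in C^2$ have positive derivatives. Loops of the type used by Grushkovskaya and Ebenbauer (2016) for the agents then take the form

$$\begin{aligned}\dot x_i&=\sqrt{\omega_i}\,\big(h_i(L)\cos\omega_it+\sin\omega_it\big),\\ \dot\zeta_j&=\sqrt{\omega_{n+j}}\,\big(-k_j(L)\cos\omega_{n+j}t+\sin\omega_{n+j}t\big),\end{aligned}\tag{14}$$

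where $\omega_1,\dots,\omega_{n+m}$ are distinct positive integer multiples of $\omega$.

**Corollary 1.** *Let $n,m\ge2$. Law (14) is saddle point seeking if and only if every $h_i$ is an affine function of $h_1$, every $k_j$ is an affine function of $k_1$, and $h_1\circ k_1^{-1}$ is convex. Otherwise, the conclusion of Theorem 4 holds.*

**Proof.** By (5), $M=\frac12\operatorname{diag}(-h_1',\dots,-h_n',k_1',\dots,k_m')$, so (7) holds. Condition (6) says that the $h_i'$ are proportional, the $k_j'$ are proportional, and $h_1'/k_1'$ is nondecreasing. ∎

For example, let $k_j(\ell)=\ell$ and $h(\ell)=\ell+\kappa e^\ell$ with any $\kappa>0$. The law is saddle point seeking if all agents use $h$, or if all use the identity. It is not if both sensors occur in the network. Multiplying the sensor outputs by fixed positive constants, however widely separated, does not repair it.

No other design of the form (3) avoids this sensitivity.

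**Corollary 2.** *Let $n,m\ge2$, and let (3) be saddle point seeking. Let $h\in C^2(\mathbb R)$ coincide with the identity on some open interval, but not everywhere. If the first component of $U$ is fed with $h(L)$ instead of $L$, the resulting law is not saddle point seeking.*

**Proof.** By (5), the entry $M_{11}(\ell)$ is replaced by $h'(\ell)M_{11}(h(\ell))$, while $M_{22}$ is unchanged. If both laws satisfy (6), the ratio of these two entries is constant for each law. The two constants agree on the given interval, so $\gamma(h(\ell))h'(\ell)=\gamma(\ell)$ for all $\ell$.

Let $\Gamma$ be a primitive of $\gamma$. Then $\Gamma\circ h-\Gamma$ is constant and vanishes on the interval. Since $\Gamma$ is strictly increasing, $h$ is the identity, a contradiction. ∎

## 4. AGENTS WITH UNICYCLE DYNAMICS

Consider $N\ge1$ unicycles with positions $p_i\in\mathbb C\cong\mathbb R^2$, so that $n=2N$. Each turns at a constant rate proportional to $\omega$ and controls its forward speed:

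$$\dot p_i=V_i\,e^{\mathrm i\Omega_i\omega t},\qquad V_i=\sqrt\omega\,\rho_i(L)\cos\big(\nu_i\omega t+\theta_i(L)\big).\tag{15}$$

Here $\rho_i,\theta_i\in C^2$, $\rho_i>0$, and $\nu_i>\Omega_i>0$ are integers. The multipliers follow (14) with $k_j(\ell)=\ell$. We assume that the numbers $\nu_i\pm\Omega_i$ and $\omega_{n+j}/\omega$ are all distinct.

For unicycles, Grushkovskaya and Ebenbauer (2016) used controls with bounded update rates, which were introduced by Scheinker and Krstić (2014). In such controls the measurement enters only through the phase. In the setting (15), this choice is forced.

**Theorem 5.** *Let $m\ge2$. System (15), together with the multiplier loops above, is saddle point seeking if and only if all amplitudes $\rho_i$ are constant and $\theta_i=a_i\theta+c_i$, where $a_i>0$, $c_i\in\mathbb R$, and $\theta$ is a convex function with $\theta'>0$.*

**Proof.** The system has the form (3). A planar component $c(\ell)e^{\mathrm i\kappa\tau}$ of $U$, with integer $\kappa\ne0$, contributes to (5) the map

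$$p\mapsto\frac1{2\pi}\int_0^{2\pi}c'e^{\mathrm i\kappa\tau}\operatorname{Re}\Big(\frac{\mathrm i\bar c}\kappa e^{-\mathrm i\kappa\tau}p\Big)d\tau=\frac{\mathrm ic'\bar c}{2\kappa}\,p.$$

Components with different $|\kappa|$ do not interact. The velocity of agent $i$ consists of two such components, with $c=\frac12\rho_ie^{\pm\mathrm i\theta_i}$ and $\kappa=\Omega_i\pm\nu_i$. Hence $M$ is block diagonal, its multiplier block is $\frac12I$, and the block of agent $i$ is multiplication by

$$-\frac{\nu_i\rho_i^2\theta_i'+\mathrm i\,\Omega_i\rho_i\rho_i'}{4(\nu_i^2-\Omega_i^2)}.$$

This block is symmetric exactly when $\rho_i'=0$. The rest of (6) says that the $\theta_i'$ are positive multiples of one positive nondecreasing function. Theorem 3 completes the proof. ∎

**Remark 1.** The speed command $V_i=\sqrt\omega\,(L\cos\nu_i\omega t+\sin\nu_i\omega t)$ has $\rho_i^2=\ell^2+1$ and $\rho_i^2\theta_i'=1$. Its gain has a negative definite symmetric part, so it gives descent in unconstrained minimization. However, the gain is not symmetric for $\ell\neq0$. By Steps 2 and 4 in the proof of Lemma 2, there is a strongly convex quadratic program whose saddle point is linearly unstable for the Lie bracket system.

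## 5. CONCLUSIONS

For $n,m\ge2$, condition (6) describes all laws of the form (3) that solve every admissible program from Lagrangian measurements. It requires a common calibration of the receivers, which is not needed in unconstrained minimization. The counterexamples depend on the law, and a law violating (6) may still work on a particular problem. For $n=1$ or $m=1$, only sufficiency has been proved. Controllers with further internal states, higher-order Lie bracket scalings, or other parametrizations of the multipliers are not covered.

## Appendix A. PRACTICAL STABILITY

Let $B_\varepsilon(S)$ denote the open $\varepsilon$-neighborhood of a compact set $S$. We call $S$ *semi-globally practically uniformly asymptotically stable with respect to $D$* for (3) if the following two properties hold.

**(S1)** For every $\varepsilon>0$ there are $\delta,\omega_0>0$ such that, for all $\omega>\omega_0$ and $t_0\in\mathbb R$, each solution with $z(t_0)\in B_\delta(S)$ stays in $B_\varepsilon(S)$ for all $t\ge t_0$.

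**(S2)** For every compact set $C\subset D$ and every $\varepsilon>0$ there are $T,\omega_0>0$ such that, for all $\omega>\omega_0$ and $t_0\in\mathbb R$, each solution with $z(t_0)\in C$ exists for $t\ge t_0$ and lies in $B_\varepsilon(S)$ for all $t\ge t_0+T$.
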